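\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{times,titlesec}
\titleformat{\section}{\bfseries\centering}{\thesection.}{0.5em}{}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fm}{\mathfrak{m}}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\begin{document}

\title{A Sharp Dimension Threshold for Reconstructing Generic Networks of Ordinary Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which trajectories of a system of $p$ ordinary differential equations determine its network, when each equation is a sum of unknown smooth functions of at most $d$ variables. Additive systems have $d=1$. For generic systems on a strongly connected network, we prove that it is enough for the closure of the observed trajectories to have Hausdorff dimension greater than $d$. The true network is then the unique smallest one that fits, and an analytic vector field is determined exactly among analytic fields of this form. The threshold does not depend on $p$, requires no sparsity, and cannot be lowered. For additive systems it also applies when only one node, or one weighted average of nodes, is recorded. In particular, one scalar time series from a generic strongly connected additive system, with a limit set of dimension greater than one, determines the smallest additive system that produces it along a bounded trajectory: its number of nodes, and its network up to relabelling. Given bounds on the derivatives, the network can be estimated consistently from noisy measurements, with constants that are not explicit.
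\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Regulatory networks of genes and of neurons are often described by a system of ordinary differential equations (ODEs),
\begin{equation}\label{eq:ode}
X'(t)=f(X(t)),\qquad X(t)=(X_1(t),\ldots,X_p(t))^\T .
\end{equation}
Node $k$ regulates node $j$ when $f_j$ depends on $x_k$. The form of $f$ is seldom known, so it is common to suppose only that
\begin{equation}\label{eq:anova}
f_j(x)=\sum_{I\subset\{1,\ldots,p\},\ |I|\le d} f_{jI}(x_I),\qquad j=1,\ldots,p,
\end{equation}
for unknown smooth functions $f_{jI}$. We call $d$ the \emph{order} of the system. Order one is the additive model of Henderson and Michailidis (2014), Wu et al.\ (2014), and Chen, Shojaie, and Witten (2017). Order two is the model of Dai and Li (2022), and includes all systems with pairwise couplings $f_{jk}(x_j,x_k)$.

Trajectories reveal $f$ only at the states that they visit. Write $A$ for the closure of the set of these states. Two systems of the form \eqref{eq:anova} are indistinguishable if their difference vanishes on $A$. In additive regression this phenomenon is known as concurvity (Buja et al., 1989), and it is excluded by assuming that the covariates are well spread out. For an ODE such an assumption is hard to justify. The set $A$ is produced by the unknown $f$, and in a long recording it may be a fractal whose dimension is tiny compared with $p$.

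Chen et al.\ (2017) exclude concurvity through conditions on Gram matrices computed along the true trajectory. Which dynamics are free of concurvity is not addressed there. They also leave non-additive systems as an open problem, and they note that their gene expression benchmark contains unobserved variables, which their theory does not cover.

We treat these three issues together, for generic systems on a strongly connected network. Here ``generic'' covers almost every polynomial perturbation, of sufficiently high degree and respecting the network, of any given smooth system. Our main result is that the network is identified as soon as
\begin{equation}\label{eq:threshold}
\dim A>d,
\end{equation}
where $\dim$ is Hausdorff dimension. This holds for all such sets $A$ simultaneously, so $A$ may be an attractor of $f$. At dimension $d$ the conclusion can fail for every one of these systems. For additive systems we show, in addition, that \eqref{eq:threshold} suffices when a single scalar signal is recorded and even the number of nodes is unknown.

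Section~\ref{sec:review} discusses earlier work. Section~\ref{sec:approach} defines the target and an estimator, and Section~\ref{sec:theory} states the results. Section~\ref{sec:appl} applies them to two kinds of experiment, and Section~\ref{sec:disc} describes their limits. All proofs are in the supplementary material.

\section{LITERATURE REVIEW}\label{sec:review}

\subsection{Notation}

Smooth means $C^\infty$. A function is \emph{flat} at a point if it vanishes there together with all its derivatives. For $I\subset\{1,\ldots,p\}$ we write $x_I=(x_k)_{k\in I}$ and $\partial_I=\prod_{k\in I}\partial/\partial x_k$. A function or power series $G$ has \emph{order at most $d$} if $\partial_IG=0$ whenever $|I|>d$. Equivalently, it is a sum of functions of at most $d$ variables. It is \emph{additive} if it has order at most one. These terms apply to vector fields componentwise. The $i$th coordinate vector is $e_i$.

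\subsection{Results for a parametric form of $f$}

Sontag (2002) showed that $2r+1$ generic experiments distinguish any distinguishable values of the $r$ parameters of an analytic system. Boull\'e et al.\ (2026) study identification from one experiment for analytic systems built from a prescribed dictionary. Albertini and Sontag (1993) proved that, under generic conditions, the input--output behaviour of a recurrent neural network with a known activation function determines its weights up to symmetries. In all of these results the unknown is finite-dimensional.

\subsection{Results for an unknown form of $f$}

Chen et al.\ (2017) combine the integral matching of Dattner and Klaassen (2015) with a group lasso, and analyze it under eigenvalue and irrepresentability conditions. Their conditions do not settle nonparametric identifiability. Indeed, their $M$ basis functions are orthonormal along the trajectory on $[0,1]$, so by Bessel's inequality the vector $\Psi_k(t)$ of integrated basis functions satisfies $\|\Psi_k(t)\|_2^2\le t$. The smallest eigenvalue of $\int_0^1\Psi_k\Psi_k^\T\,dt$ is therefore at most $1/(2M)$, and cannot stay bounded below as the basis grows. Dai and Li (2022) develop a kernel method for order two. Sch\"otz (2024) obtains rates for unrestricted smooth $f$ when the trajectories cover the region of interest.

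The closest result to ours is due to Shumaylov et al.\ (2025). They show that a trajectory determines a continuous vector field exactly when it is dense, and that it determines an analytic vector field when it is dense in a set of dimension greater than $p-1$. Their results need no genericity. For generic strongly connected systems of the form \eqref{eq:anova}, we replace $p-1$ by $d$, and we also allow smooth alternatives and hidden nodes.

\subsection{Results with unobserved nodes}

Delay embedding (Takens, 1981; Sauer et al., 1991) recovers the dynamics on an attractor from one generic signal. It does so up to an arbitrary change of coordinates, which erases the network. For the same reason, an unrestricted vector field is not identifiable under partial observation (Loman et al., 2026). Joly (2012) and Berry and Sauer (2024) study what one node reveals about the behaviour of the others. Vizuete and Hendrickx (2024) and Anantharaman et al.\ (2026) identify the functions in an additive network from a few measured nodes, when the graph is known and every node can be excited. We assume neither a known graph, nor inputs, nor known initial states.

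\section{PROPOSED APPROACH}\label{sec:approach}

The \emph{network} of a smooth vector field $g$ is the list $\cS(g)=(\cS_j(g))_j$, where
\[
\cS_j(g)=\{I\neq\emptyset:\ \partial_Ig_j\not\equiv0\}.
\]
Each $\cS_j(g)$ is closed under taking non-empty subsets, and we call any list of families with this property a network. Its order is the largest cardinality of a member, and its size is $\sum_j|\cS_j|$. It has an edge $k\to j$ if $\{k\}\in\cS_j$; self-edges are allowed. Inclusion of networks is componentwise. For additive systems, a network is simply a directed graph.

A smooth function can be altered at values of its arguments that are never visited. Thus we cannot expect to exclude additional edges that are inactive on the data. The appropriate target is the \emph{smallest} network that fits, and the question is whether every network that fits contains the true one.

This suggests the following estimator. Let $X^{(1)},X^{(2)},\ldots$ be solutions of \eqref{eq:ode} on $[0,1]$. They may be separate experiments, or consecutive windows of one recording. We observe
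\begin{equation}\label{eq:data}
Y_i^{(r)}=h^*\big(X^{(r)}(i/n)\big)+\epsilon_i^{(r)},\qquad i=1,\ldots,n,\quad r=1,\ldots,R.
\end{equation}
Under \emph{full observation}, $h^*(x)=x$. Under \emph{scalar observation}, which we consider only for $d=1$, we have $h^*(x)=b^\T x$ for an unknown $b\ne0$.

Fix constants $M$ and $C_0,C_1,\ldots$. A \emph{candidate} consists of an integer $q$, a vector field $g$ and a readout $h$ on $(-2M,2M)^q$, and solutions $Z^{(1)},\ldots,Z^{(R)}$ of $Z'=g(Z)$ on $[0,1]$ that stay in $[-M,M]^q$. For each $s\geq0$, all $s$th partial derivatives of $g$ and $h$ must be bounded by $C_s$. Under full observation, $q=p$, $h$ is the identity, and $g$ has order at most $d$. Under scalar observation, $q\geq1$ is free, and $g$ and $h$ are additive. We accept a candidate if its integrated residuals are small:
\begin{equation}\label{eq:accept}
\max_{r\le R}\ \max_{m\le n}\ \Big\|\frac1n\sum_{i=1}^m\big\{Y_i^{(r)}-h\big(Z^{(r)}(i/n)\big)\big\}\Big\|_\infty\le\lambda .
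\end{equation}
Among the accepted candidates we minimize first $q$ and then the size of $\cS(g)$. The estimate $\hat\cS$ is the network of any minimizer, and is arbitrary if nothing is accepted. Minimizing complexity over a neighbourhood of the data is an idea of Donoho (1988).

\section{THEORETICAL PROPERTIES}\label{sec:theory}

Fix a network $\cS$ on $p$ nodes.

\begin{assumption}\label{as:graph}
The network $\cS$ has order $d$, with $1\le d<p$, and is strongly connected: there is a directed path from each node to every other node.
\end{assumption}

Let $\cP_N$ be the space of polynomial vector fields of degree at most $N$ whose network is contained in $\cS$. If $\cS(f)\subset\cS$, then the Taylor polynomial $j^N_xf$ of $f(x+\cdot)$ of degree $N$ lies in $\cP_N$. Proposition~\ref{prop:finite} in the supplementary material provides an integer $N$ and an algebraic set $\cB\subset\cP_N$ of codimension greater than $p$. Both depend only on $\cS$.

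\begin{assumption}\label{as:generic}
The field $f$ is smooth on $\R^p$, with $\cS(f)\subset\cS$ and $j_x^Nf\notin\cB$ for every $x$. Its Jacobian is invertible at each of its zeros.
\end{assumption}

The set $\cB$ is chosen so that, under this assumption, $\partial_If_j$ is nowhere flat for $I\in\cS_j$. In particular, $\cS(f)=\cS$. The assumption makes no reference to the observed trajectories, and it holds for almost every system.

\begin{proposition}\label{prop:generic}
Suppose that Assumption~\ref{as:graph} holds. For any smooth $f^0$ with $\cS(f^0)\subset\cS$, the field $f^0+P$ satisfies Assumption~\ref{as:generic} for Lebesgue-almost every $P\in\cP_N$.
\end{proposition}

The same is true with any larger degree in place of $N$. Taking $f^0=0$ shows that almost every polynomial system of sufficiently high degree is covered.

Now let $\mathcal X$ be any collection of solutions of \eqref{eq:ode}, each defined on an interval of positive length. Let $A$ be the closure of the union of their images. Our first theorem rules out concurvity.

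\begin{theorem}\label{thm:full}
Suppose that Assumptions~\ref{as:graph} and \ref{as:generic} hold.
\begin{enumerate}
\item[(i)] A smooth function of order at most $d$ that vanishes on $A$ is flat at every point of $A$ outside a set of dimension at most $d$.
\item[(ii)] Suppose that $\dim A>d$. Let $g$ be a smooth vector field of order at most $d$ such that every $X\in\mathcal X$ solves $X'=g(X)$. Then $g-f$ is flat at every point of $A$ outside a set of dimension at most $d$, and $\cS\subset\cS(g)$. If $f$ and $g$ are analytic, then $g=f$.
\end{enumerate}
\end{theorem}

The alternative $g$ need not be sparse, generic, or strongly connected. The strict inequality in (ii) cannot be relaxed for any of these systems.

\begin{proposition}\label{prop:sharp}
Suppose that Assumptions~\ref{as:graph} and \ref{as:generic} hold, and let $I$ be any set of $d$ nodes. There are a collection $\mathcal X$ with $\dim A=d$ and a smooth field $g$, depending only on $x_I$, such that every $X\in\mathcal X$ solves $X'=g(X)$. In particular, $\cS\not\subset\cS(g)$.
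\end{proposition}

We next allow nodes to be hidden. Their names and units of measurement cannot be recovered. Accordingly, a \emph{change of labels and units} is a map $T:\R^p\to\R^p$ of the form $T(x)_{\pi(k)}=c_kx_k+c_k'$, where $\pi$ is a permutation and $c_k\ne0$. It carries a field $g$ to $T^*g=(\nabla T)^{-1}(g\circ T)$.

\begin{theorem}\label{thm:hidden}
Suppose that Assumptions~\ref{as:graph} and \ref{as:generic} hold with $d=1$, that $\dim A>1$, and that $b\ne0$. Let $g$ be a smooth additive vector field on $\R^q$, and let $h$ be a smooth additive function. Suppose that for each $X\in\mathcal X$ there is a solution $Z$ of $Z'=g(Z)$ on the same interval with
\[
h(Z(t))=b^\T X(t),
\]
and that these solutions $Z$ lie in a common bounded set. Then $q\ge p$.

If $q=p$, then for every $x\in A$ outside a set of dimension at most one, there is a change of labels and units $T$ such that $T^*g-f$ and $h\circ T-b^\T(\cdot)$ are flat at $x$. In particular, $\cS(g)$ contains a relabelled copy of $\cS$. If, in addition, $f$ and $g$ are analytic, then $T^*g=f$ everywhere.
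\end{theorem}

The choice $b=e_1$ records one node. The choice $b=(1,\ldots,1)^\T/p$ records a population average, as in the calcium imaging application of Chen et al.\ (2017).

\begin{remark}
Any smooth signal $y(t)$ is produced by the one-node system $Z'=1$ with readout $h=y$. For a recording of finite length, this shows that $\dim A=1$ is not sufficient in Theorem~\ref{thm:hidden}. For a recording of infinite length, it shows that boundedness cannot be dropped.
\end{remark}

Finally, we return to the noisy data \eqref{eq:data}. Here $\mathcal X=\{X^{(1)},X^{(2)},\ldots\}$ is a fixed sequence.

\begin{assumption}\label{as:noise}
The coordinates of the errors $\epsilon_i^{(r)}$ are independent $N(0,\sigma^2)$ variables. For every $R$, the true field, readout and solutions form a candidate.
\end{assumption}

\begin{theorem}\label{thm:stat}
Suppose that Assumptions~\ref{as:graph}--\ref{as:noise} hold and that $\dim A>d$. There are $R_0$, $n_0$ and $\lambda_0>0$, depending on $f$, $h^*$, $\mathcal X$ and the constants $M,C_0,C_1,\ldots$, with the following property. If $R\ge R_0$, $n\ge n_0$ and $0<\lambda\le\lambda_0$, then with probability at least
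\[
1-2pR\exp\{-n\lambda^2/(2\sigma^2)\}
\]
we have $\hat\cS=\cS$ under full observation. Under scalar observation with $d=1$, with the same probability, $\hat\cS$ has $p$ nodes and equals $\cS$ up to relabelling.
\end{theorem}

For example, the choices $R=n$ and $\lambda=n^{-1/3}$ give a consistent estimator without knowledge of $R_0$, $n_0$ or $\lambda_0$.

\section{APPLICATIONS}\label{sec:appl}

\subsection{Application to one long recording}

Let $\mathcal X$ consist of one bounded solution on $[0,\infty)$. Then $A$ contains the limit set of that solution. Under Assumptions~\ref{as:graph} and \ref{as:generic}, an additive network of any size is therefore identified, even from one node, whenever this limit set is a two-dimensional torus or a chaotic set of dimension greater than one. A fully observed system of order two is identified whenever the limit set has dimension greater than two. No mixing or hyperbolicity is required.

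These hypotheses are compatible with Assumption~\ref{as:generic}. The van der Pol oscillator $x_1'=x_2+x_1-x_1^3/3$, $x_2'=-x_1$ is additive. Two copies have a normally hyperbolic invariant torus, which persists under weak additive coupling. As their relative speed varies, the torus carries dense trajectories for a set of parameters of positive measure (Herman, 1977). By Fubini's theorem and Proposition~\ref{prop:generic}, a set of polynomial systems of positive measure satisfies all the hypotheses.

\subsection{Application to dose--response experiments}

Suppose that a dose $a\in[0,1]$ places an additive system in the state $\gamma(a)$. The smooth curve $\gamma$ may be unknown, and we require only that $\gamma'(a)$ and $f(\gamma(a))$ be linearly independent for some $a$. The trajectories from a dense sequence of doses then give $\dim A\ge2$, however short their common duration. Under our assumptions, varying the strength of one perturbation is thus enough to identify the whole network. For a fully observed system of order $d$, a $d$-parameter family of initial states transverse to the flow is enough.

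\section{DISCUSSION}\label{sec:disc}

For generic strongly connected systems, the dimension of the data that guarantees identification of the network is set by the order of interaction, whatever the number of nodes. For additive systems, the threshold is the same under full and scalar observation.

Some assumptions of the kind we make are needed. Without strong connectivity, an upstream group of nodes may rest at an equilibrium while the others are chaotic, and its outgoing edges are then invisible. Without genericity, an additive conservation law may hold on all of $A$. We do not claim that every set of dimension at most $d$ fails to identify the network.

Our results concern identification and consistency. The degree $N$ and the set $\cB$ come from a compactness argument, so we cannot certify Assumption~\ref{as:generic} for a given parametric model. The constants in Theorem~\ref{thm:stat} are not explicit and depend on $p$, and we do not provide an efficient algorithm for \eqref{eq:accept}. It remains to determine how the required sample size depends on $p$ and on the excess dimension $\dim A-d$.

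\section*{REFERENCES}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Albertini, F. and E. D. Sontag (1993). For neural networks, function determines form. \emph{Neural Networks} 6.
\item Anantharaman, R., R. Vizuete, J. M. Hendrickx, and A. Mauroy (2026). Identification of nonlinear acyclic networks in continuous time from nonzero initial conditions and full excitations. arXiv:2603.03943.
\item Ax, J. (1971). On Schanuel's conjectures. \emph{Ann. Math.} 93.
\item Berry, T. and T. Sauer (2024). Reconstruction of network dynamics from partial observations. arXiv:2404.13088.
\item Boull\'e, N., D. Halikias, S. E. Otto, and A. Townsend (2026). A zero-one law for one-shot system identification. arXiv:2607.15832.
\item Buja, A., T. Hastie, and R. Tibshirani (1989). Linear smoothers and additive models. \emph{Ann. Statist.} 17.
\item Chang, C. C. and H. J. Keisler (1990). \emph{Model Theory}, 3rd ed. North-Holland.
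\item Chen, S., A. Shojaie, and D. M. Witten (2017). Network reconstruction from high-dimensional ordinary differential equations. \emph{J. Amer. Statist. Assoc.} 112. arXiv:1610.03177.
\item Dai, X. and L. Li (2022). Kernel ordinary differential equations. \emph{J. Amer. Statist. Assoc.} 117.
\item Dattner, I. and C. A. J. Klaassen (2015). Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. \emph{Electron. J. Stat.} 9.
\item Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16.
\item Federer, H. (1969). \emph{Geometric Measure Theory}. Springer.
\item Henderson, J. and G. Michailidis (2014). Network reconstruction using nonparametric additive ODE models. \emph{PLoS ONE} 9.
\item Herman, M. R. (1977). Mesure de Lebesgue et nombre de rotation. \emph{Lecture Notes in Math.} 597.
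\item Hotta, R., K. Takeuchi, and T. Tanisaki (2008). \emph{D-Modules, Perverse Sheaves, and Representation Theory}. Birkh\"auser.
\item Joly, R. (2012). Observation and inverse problems in coupled cell networks. \emph{Nonlinearity} 25.
\item Lang, S. (2002). \emph{Algebra}, revised 3rd ed. Springer.
\item Lax, P. D. (1957). Asymptotic solutions of oscillatory initial value problems. \emph{Duke Math. J.} 24.
\item Loman, T. E., A. P. Browning, and R. E. Baker (2026). Structural functional identifiability and model discovery in differential equation models. arXiv:2606.30289.
\item Morse, A. P. (1939). The behavior of a function on its critical set. \emph{Ann. Math.} 40.
\item Pereira, J. V. and L. Pirio (2015). \emph{An Invitation to Web Geometry}. Springer.
\item Sauer, T., J. A. Yorke, and M. Casdagli (1991). Embedology. \emph{J. Stat. Phys.} 65.
\item Sch\"otz, C. (2024). Nonparametric estimation of ordinary differential equations: snake and stubble. arXiv:2407.14989.
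\item Shumaylov, Z., P. Zaika, P. Scholl, G. Kutyniok, L. Horesh, and C.-B. Sch\"onlieb (2025). When is a system discoverable from data? Discovery requires chaos. arXiv:2511.08860.
\item Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12.
\item Takens, F. (1981). Detecting strange attractors in turbulence. \emph{Lecture Notes in Math.} 898.
\item Vizuete, R. and J. M. Hendrickx (2024). Nonlinear network identifiability with full excitations. arXiv:2405.07636.
\item Wu, H., T. Lu, H. Xue, and H. Liang (2014). Sparse additive ordinary differential equations for dynamic gene regulatory network modeling. \emph{J. Amer. Statist. Assoc.} 109.
\end{list}}

\newpage
\begin{center}\Large\bfseries Supplementary Material\end{center}
\appendix

\section{PROOFS}

\subsection{Outline}

A set of dimension greater than $d$ yields a family of solutions, in $d+1$ variables, along which a putative relation holds as an identity of Taylor series. We show that this is impossible if the high-degree Taylor coefficients of $f$ are algebraically independent. To do so, we differentiate the identity with respect to those coefficients, using derivations of the coefficient field. This produces a wave along the level sets of the perturbed argument, and unknown functions of other arguments cannot cancel it.

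Section~\ref{sec:lemmas} states three technical lemmas, which are proved in Section~\ref{sec:lemmaproofs}. Section~\ref{sec:free} contains the main argument, and Section~\ref{sec:finite} reduces its hypothesis to one on finitely many coefficients. The remaining subsections prove the results of the main paper. Assumption~\ref{as:graph} is in force throughout.

Several ingredients are classical. Derivations are a standard tool in transcendence arguments (Ax, 1971). The waves are a formal version of progressing wave expansions (Lax, 1957). Eliminating unknown functions by differentiation is Abel's method in web geometry (Pereira and Pirio, 2015). Lemma~\ref{lem:negl} uses the usual comparison of good filtrations (Hotta et al., 2008), and Lemma~\ref{lem:formal} uses a decomposition in the style of Morse (1939).

\subsection{Notation and technical lemmas}\label{sec:lemmas}

Let $K$ be a field of characteristic zero. Let $\cR=K[[a,t]]$, where $a$ is a finite, possibly empty, list of variables, and let $\fm$ be the ideal of series without constant term. Let $\cD$ be the ring of linear differential operators with coefficients in $\cR$, and let $\cD_k$ consist of those of degree at most $k$ in the derivatives.

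Fix $u\in\fm$ with $\partial_tu(0)\ne0$. An operator is \emph{elliptic} if its principal symbol is non-zero at the origin in the direction $du(0)$. Thus $\partial_t$ is elliptic, a vector field $\zeta$ is elliptic if $\zeta u(0)\ne0$, and products of elliptic operators are elliptic.

We consider sequences $(F_s)$ in $\cR$, defined for all large integers $s$, and identify two sequences that agree eventually. They form a left $\cD$-module. A sequence is \emph{negligible} if a single elliptic operator annihilates it. We write $F\approx H$ if $F-H$ is negligible, componentwise in the case of vectors. Every sequence of constants is negligible.

\begin{lemma}\label{lem:negl}
The negligible sequences form a $\cD$-submodule. If $F$ is a vector of sequences, $J$ is a square matrix over $\cR$, and $(\partial_t-J)F\approx0$, then $F\approx0$.
\end{lemma}

For each integer $\nu$, define the sequence
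\[
w_\nu=\Big(\frac{s!}{(s+\nu)!}\,u^{s+\nu}\Big)_s .
\]
For every vector field $\zeta$ we have $\zeta w_\nu=(\zeta u)w_{\nu-1}$. A \emph{wave} is a sequence $\sum_{\nu\ge\nu_0}c_\nu w_\nu$, where the $c_\nu\in\cR$ do not depend on $s$. The sum converges formally because $u\in\fm$.

\begin{lemma}\label{lem:wave}
(i) If a wave is negligible, then all its coefficients $c_\nu$ are zero.

(ii) If $(\partial_t-J)F\approx\sum_{\nu\ge\nu_0}\eta_\nu w_\nu$, then $F\approx\sum_{\nu>\nu_0}c_\nu w_\nu$, where $c_{\nu_0}=0$ and
\[
(\partial_tu)\,c_{\nu+1}=\eta_\nu+(J-\partial_t)c_\nu,\qquad\nu\ge\nu_0 .
\]
\end{lemma}

The last lemma passes from Hausdorff dimension to Taylor series.

\begin{lemma}\label{lem:formal}
Let $V(x,z)=(f(x),g(z))$ be a smooth vector field on an open subset of $\R^p\times\R^q$, where $q\ge0$, and let $\Phi$ be a smooth function there. Let $\mathcal C$ be the set on which all the Lie derivatives $V^s\Phi$, $s\ge0$, vanish. There is a set $E\subset\R^p$ with $\dim E\le d$ such that the following holds. If $(x,z)\in\mathcal C$, $x\notin E$ and $f(x)\ne0$, then there is a smooth map $W(a,t)$, defined near the origin of $\R^d\times\R$, such that $W(0)=(x,z)$, $\partial_tW=V(W)$, the $\R^p$-component of $W$ has rank $d+1$ at the origin, and $\Phi\circ W$ is flat at the origin.
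\end{lemma}

\subsection{Rigidity for algebraically independent coefficients}\label{sec:free}

From now on $a=(a_1,\ldots,a_d)$. A \emph{formal system} is a vector $f\in K[[x_1,\ldots,x_p]]^p$ with $f_j=\sum_\alpha\theta_{j\alpha}x^\alpha$, where $\alpha$ ranges over the multi-indices whose support is empty or belongs to $\cS_j$. We call $f$ \emph{almost free} if, for some $s_0$, the coefficients $\theta_{j\alpha}$ with $|\alpha|\ge s_0$ are algebraically independent over the field generated by the others.

A \emph{formal solution} is a vector $X\in\fm^p$ such that $\partial_tX=f(X)$ and the Jacobian of $X$ has rank $d+1$ at the origin. We consider two properties of a formal solution.

\begin{enumerate}
\item[(a)] If $G\in K[[x_1,\ldots,x_p]]$ has order at most $d$ and $G(X)=0$, then $G=0$.
\item[(b)] Suppose that $d=1$ and $q\le p$. Let $g$ and $h$ be an additive formal vector field and an additive series in $q$ variables. Suppose that $Z\in\fm^q$ satisfies $\partial_tZ=g(Z)$ and $h(Z)=b^\T X$ for some non-zero $b\in K^p$. Then $q=p$, and there are a permutation $\pi$ and non-zero $c_k\in K$ such that $Z_{\pi(k)}=c_kX_k$ for all $k$.
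\end{enumerate}

We say that the data are in \emph{general position} if every minor of the Jacobian matrix of $(X,Z)$ is either zero or a unit of $\cR$. In case (a), $Z$ is absent.

\begin{proposition}\label{prop:free}
Let $f$ be almost free, and let the data be in general position. Then no series $G$ of order at most $d$ satisfies both $G(X)=0$ and $\nabla G(0)\ne0$. Moreover, (b) holds.
\end{proposition}

\begin{proof}
Write $v=\partial_tX$ and $J=\nabla f(X)$. Each $v_k$ is zero or a unit.

Let $U$ be a list of components of $(X,Z)$. Choose a sublist $U^0$ whose differentials at the origin form a basis of the span of $dU(0)$, and complete it to a formal coordinate system. By general position, any component whose differential at the origin lies in this span has zero derivative in the remaining coordinates. It is therefore a power series in $U^0$. Furthermore, if $u\in\fm$ and $du(0)$ is outside this span, we may take $u$ as one of the remaining coordinates. Then $\zeta=\partial/\partial u$ satisfies $\zeta U=0$ and $\zeta u=1$. In this case we call $u$ \emph{transverse} to $U$.

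\medskip\noindent\emph{Probes.} Choose a node $i$, a set $I\in\cS_i$, and a linear form $\ell$ in $x_I$ over $K$, such that $u=\ell(X_I)$ has $\partial_tu(0)\ne0$. In characteristic zero, a derivation over a subfield can be prescribed arbitrarily on an algebraically independent set and then extended to the whole field (Lang, 2002, Chapter VIII, Section 5). Hence for each $s\ge s_0$ there is a derivation $D_s$ of $K$ that, acting on coefficients, satisfies
\[
D_sf=\ell(x_I)^s\,e_i .
\]
Let $D_s$ act on all power series through their coefficients, and write $DF$ for the sequence $(D_sF)$. We call this construction a \emph{probe}. When $\ell=x_m$, we say that we probe the edge $m\to i$. Waves and negligibility always refer to the series $u$ of the current probe.

The operator $D$ commutes with differentiation in $(a,t)$. For any series $\psi$ it obeys the chain rule
\begin{equation}\label{eq:chain}
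D\{\psi(U)\}=(D\psi)(U)+\nabla\psi(U)^\T DU .
\end{equation}
We know nothing about $D\psi$, but $(D\psi)(U)$ is annihilated by every vector field that annihilates $U$. Consequently,
\begin{equation}\label{eq:transverse}
(D\psi)(U)\approx0\qquad\text{if $u$ is transverse to $U$.}
\end{equation}
Applying $D$ to the ODE gives $(\partial_t-J)DX=e_iw_0$. By Lemma~\ref{lem:wave}(ii),
\begin{equation}\label{eq:DX}
DX\approx\sum_{\nu\ge1}c_\nu w_\nu,\qquad c_1=\frac{e_i}{\partial_tu},\qquad c_{\nu+1}=\frac{(J-\partial_t)c_\nu}{\partial_tu},
\end{equation}
and therefore
\begin{equation}\label{eq:Dv}
Dv\approx e_iw_0+\sum_{\nu\ge1}Jc_\nu w_\nu .
\end{equation}
In the steps below we apply $D$ to an identity, discard negligible terms using Lemma~\ref{lem:negl}, and compare wave coefficients using Lemma~\ref{lem:wave}(i). By strong connectivity, every non-empty proper set of nodes has an edge entering it and an edge leaving it.

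\medskip\noindent\emph{Step 1: every $v_k$ is a unit.}
The rank condition shows that some $v_k$ is non-zero. If another is zero, there is an edge $m\to i$ with $v_m$ a unit and $v_i=0$. Probe this edge. Then $Dv_i=0$, whereas \eqref{eq:Dv} gives it the $w_0$-coefficient one. This is a contradiction.

\medskip\noindent\emph{Step 2: any $d+1$ of the covectors $dX_k(0)$ are linearly independent.}
Otherwise, take a minimal dependent subset of at most $d+1$ covectors. Its span has dimension at most $d$. Let $\Lambda$ be the set of all $k$ for which $dX_k(0)$ lies in this span. By the rank condition, $\Lambda$ is a proper subset of the nodes, so there is an edge $m\to i$ with $m\notin\Lambda$ and $i\in\Lambda$.

Whether or not $i$ belongs to the minimal subset, $dX_i(0)$ is spanned by the other covectors indexed by $\Lambda$. Hence $X_i=\psi(X_{\Lambda\setminus\{i\}})$ for some $\psi$. Probe $m\to i$. Since $X_m$ is transverse to $X_\Lambda$, equations \eqref{eq:chain}--\eqref{eq:DX} give the $w_1$-coefficient $1/v_m$ on the left and zero on the right. This is again a contradiction.

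\medskip\noindent\emph{Step 3: for each $i$, the values at the origin of $E_r=(J-\partial_t)^re_i$, $r\ge0$, span $K^p$.}
In this step we set $a=0$ and work in $K[[t]]$. Formula \eqref{eq:DX} holds there by the same argument. Suppose that $\mu^0\ne0$ is orthogonal to every $E_r(0)$, and solve
\[
\partial_t\mu=-J^\T\mu,\qquad\mu(0)=\mu^0 .
\]
Since $\partial_t^r\mu_i=(-1)^r\mu^\T E_r$, we have $\mu_i=0$. Thus there is an edge $m\to j$ with $\mu_m=0$ and $\mu_j\ne0$. Probe it. Then $DJ$ equals $e_je_m^\T w_{-1}$ plus terms linear in $DX$, so
\[
(\partial_t+J^\T)D\mu=-(DJ)^\T\mu\approx-\mu_je_mw_{-1}+\sum_{\nu\ge1}\eta_\nu w_\nu
\]
for some $\eta_\nu$. By Lemma~\ref{lem:wave}(ii), $D\mu_m$ has the $w_0$-coefficient $-\mu_j/v_m\ne0$. This contradicts $\mu_m=0$.

\medskip\noindent\emph{Step 4: a consequence of concurvity.}
Suppose that $G=\sum_{|I'|=d}G_{I'}(x_{I'})$ satisfies $G(X)=0$ and $\nabla G(0)\ne0$. Put $\gamma=\nabla G(X)$. Take any node $i$ and any $I\in\cS_i$ with $|I|=d$. By Step 3, there is a least $r$ such that
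\[
\kappa=\gamma^\T E_r\ne0 .
\]
By Step 2, we can complete $X_I$ to a coordinate system with one more coordinate. Let $\zeta$ be differentiation in that coordinate. Its kernel in $\cR$ consists of the power series in $X_I$.

Step 2 also shows that the spans of $dX_{I'}(0)$ are distinct for distinct sets $I'$ of cardinality $d$. Hence, for $\ell$ outside finitely many proper linear subspaces, $u=\ell(X_I)$ is transverse to $X_{I'}$ for every $I'\ne I$, and $\partial_tu=\ell(v_I)$ is a unit. Probing with such an $\ell$ gives
\[
(DG_I)(X_I)+\sum_{\nu\ge1}(\gamma^\T c_\nu)w_\nu\approx0 .
\]
The field $\zeta$ annihilates the first term and every $w_\nu$. Therefore $\zeta(\gamma^\T c_\nu)=0$ for all $\nu$.

By induction in \eqref{eq:DX}, the vector $c_{r+1}-(\partial_tu)^{-r-1}E_r$ is an $\cR$-linear combination of $E_0,\ldots,E_{r-1}$. So $\gamma^\T c_{r+1}=\kappa/\ell(v_I)^{r+1}$, and we obtain
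\[
\ell(v_I)\,\zeta\kappa=(r+1)\,\kappa\,\ell(\zeta v_I).
\]
This identity is linear in $\ell$, and the admissible forms span all forms because $K$ is infinite. Thus
\begin{equation}\label{eq:ratio}
v_m\,\zeta\kappa=(r+1)\,\kappa\,\zeta v_m\qquad\text{for every }m\in I .
\end{equation}

\medskip\noindent\emph{Step 5: there is no such $G$ when $d\ge2$.}
A pair $(i,I)$ as in Step 4 exists because $\cS$ has order $d$. Since $d<p$, there is an edge $k\to m$ with $k\notin I$ and $m\in I$. Choose $m'\in I\setminus\{m\}$. By \eqref{eq:ratio}, $\zeta(v_m/v_{m'})=0$, so
\[
v_m=\psi(X_I)\,v_{m'}
\]
for some $\psi$. Probe $k\to m$. By Step 2, $X_k$ is transverse to $X_I$. The $w_0$-coefficient is one on the left and zero on the right, which is a contradiction.

\medskip\noindent\emph{Step 6: there is no such $G$ when $d=1$.}
If $p=2$, then $X$ is a coordinate system and $G=0$. Let $p\ge3$. Write $G=\sum_kG_k(x_k)$, and choose $i$ with $G_i'(0)\ne0$. Let $m\ne i$ be a regulator of $i$. Step 4 applies with $I=\{m\}$, $r=0$ and the unit $\kappa=G_i'(X_i)$. It yields
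\begin{equation}\label{eq:product}
v_m=\psi_m(X_m)\,G_i'(X_i)
\end{equation}
for some $\psi_m$. If $m$ had a regulator $k\notin\{i,m\}$, then $X_k$ would be transverse to each of $X_i$ and $X_m$ separately. Probing $k\to m$ in \eqref{eq:product} would give the $w_0$-coefficients one and zero on the two sides. So there is no such $k$.

It follows that no edge enters the set consisting of $i$ and its regulators. This set therefore contains all nodes, and every $m\ne i$ is regulated by $i$ and by no node other than $i$ and itself. Since $(X_i,X_m)$ is a coordinate system, \eqref{eq:product} becomes
\[
f_m(x)=\psi_m(x_m)\,G_i'(x_i).
\]
Almost freeness gives $\partial f_m/\partial x_i\ne0$, so $G_i''\ne0$. Additivity gives $\psi_m'(x_m)G_i''(x_i)=0$, so $\psi_m$ is constant. There are at least two nodes $m\neq i$, and their series $f_m$ are thus proportional. This gives a quadratic relation among their coefficients of $x_i^s$ and $x_i^{s+1}$ for every $s$, contradicting almost freeness. The first assertion is proved.

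\medskip\noindent\emph{Step 7: in (b), each true node appears in $Z$.}
Call $m$ \emph{matched} if $dX_m(0)$ is a multiple of some $dZ_l(0)$. In that case $X_m$ is an invertible power series in $Z_l$.

Suppose that $m$ is not matched, and probe any edge $m\to i$. Then $X_m$ is transverse to each $Z_l$. Because $g$ is additive, \eqref{eq:transverse} gives
\[
\{\partial_t-\nabla g(Z)\}DZ=(Dg)(Z)\approx0 .
\]
By Lemma~\ref{lem:negl}, $DZ\approx0$. Hence $D\{\psi(Z)\}\approx0$ for every additive series $\psi$. On the other hand, $D(b^\T X)$ has the $w_1$-coefficient $b_i/v_m$, because $Db$ is a sequence of constants, and $DX_i$ has the $w_1$-coefficient $1/v_m$. Therefore $b_i=0$, and $i$ is not matched.

Thus no edge leaves the set of unmatched nodes. If this set were non-empty, it would contain all nodes. Since every node has a regulator, we would then have $b=0$. So every node is matched. By Step 2, distinct nodes are matched to distinct components of $Z$. Hence $q=p$, and after relabelling $Z_k=\chi_k(X_k)$, with $\chi_k(0)=0$ and $\chi_k'(0)\ne0$.

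\medskip\noindent\emph{Step 8: each $\chi_j$ is linear.}
The $j$th equation for $Z$ now takes the form
\[
\chi_j'(X_j)\,v_j=\sum_k\psi_k(X_k).
\]
Probe an edge $m\to j$ with $m\ne j$, and let $\zeta=\partial/\partial X_j$ in the coordinates $(X_m,X_j)$. By Step 2, the sequences $(D\chi_j')(X_j)$ and $(D\psi_k)(X_k)$ for $k\ne m$ are negligible. Equations \eqref{eq:DX} and \eqref{eq:Dv} therefore give
\[
\chi_j'(X_j)\,w_0+\sum_{\nu\ge1}\eta_\nu w_\nu\approx(D\psi_m)(X_m)
\]
for some $\eta_\nu$. Apply $\zeta$, which annihilates the right-hand side and every $w_\nu$. The $w_0$-coefficient gives $\chi_j''(X_j)=0$, and (b) follows.
\end{proof}

\subsection{Reduction to finitely many coefficients}\label{sec:finite}

\begin{proposition}\label{prop:finite}
There are an integer $N$ and an algebraic set $\cB\subset\cP_N$, defined over $\Q$ and of codimension greater than $p$, with the following property. Over any field of characteristic zero, if the degree-$N$ Taylor polynomial of a formal system $f$ is not in $\cB$, then every formal solution satisfies (a) and (b), and $\partial_If_j\ne0$ for all $j$ and all $I\in\cS_j$.
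\end{proposition}

\begin{proof}
The last requirement can be added at the end: for $N\ge p+d$, the vanishing of all $\theta_{j\alpha}$ whose multi-index has support $I$ defines a subspace of $\cP_N$ of codimension greater than $p$.

Enumerate the algebraic sets defined over $\Q$, in all the spaces $\cP_N$, that have codimension greater than $p$. Any finite union of them can be regarded as one such set in a common $\cP_N$. If the proposition fails, then for each $k$ there is a counterexample, over a field $K_k$, whose coefficients avoid the first $k$ sets. Passing to a subsequence, we may suppose that (a) always fails, or that (b) always fails with the same $q$.

We first normalize each counterexample. If (a) fails, then $G(X)=0$, but $(\partial^\alpha G)(X)\ne0$ for some $\alpha$. Replacing $G$ by one of its derivatives, which still has order at most $d$, we arrange that $G(X)=0$ and $\nabla G(X)\ne0$.

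Next, we re-expand the data at a generic point. Write $y=(a,t)$, let $\tilde K$ be the fraction field of $\cR$, and set
\[
\tilde X(\tilde y)=X(y+\tilde y)-X(y)\in\tilde K[[\tilde y]]^p,\qquad
\tilde f(x)=\sum_\alpha\frac{(\partial^\alpha f)(X(y))}{\alpha!}\,x^\alpha .
\]
Treat $Z$, $g$, $h$ and $G$ in the same way, dropping the constant term of $\tilde h$. By Taylor's formula, the differential equations and the relations $G(X)=0$ and $h(Z)=b^\T X$ are preserved. So are the restrictions on orders and networks.

Each Jacobian minor of $(\tilde X,\tilde Z)$ is the re-expansion of the corresponding minor of $(X,Z)$, and has that minor as its constant term. The new data are therefore in general position, and the rank condition still holds. A rational polynomial in the coefficients of $\tilde f$ is an element of $\cR$ whose constant term is the same polynomial in the coefficients of $f$. Hence $\tilde f$ still avoids the first $k$ sets.

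If (a) fails, we now have $\nabla\tilde G(0)=\nabla G(X)\ne0$. To treat (b), suppose that the first and second derivatives of $Z_l$ are all equal to $c$ times those of $X_m$, for some non-zero $c\in\tilde K$. If $X_m=0$, then $Z_l=0$. Otherwise, differentiating $\nabla Z_l=c\nabla X_m$ shows that $c$ has zero derivatives, so $c\in K$ and $Z_l=cX_m$. The failure of (b) thus implies the following statement about finitely many coefficients: there is no injection $\pi$ such that, for every $m$, the quadratic Taylor polynomial of $\tilde Z_{\pi(m)}$ is a non-zero scalar times that of $\tilde X_m$.

Now take the ultraproduct of the fields $\tilde K_k$ along a non-principal ultrafilter, and form power series over it coefficient by coefficient. By the theorem of \L o\'s, a first-order statement about finitely many elements holds in the ultraproduct if and only if it holds for a set of indices in the ultrafilter (Chang and Keisler, 1990, Section 4.1). The ultraproduct is a field of characteristic zero. Each coefficient of each of our identities involves only finitely many coefficients of the data, so the identities persist. General position, the rank condition, the condition $b\neq0$, and the normalized failure of (a) or (b) persist as well.

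The resulting formal system avoids every enumerated set. Let $\delta_N$ be the number of its coefficients of degree at most $N$, minus their transcendence degree over $\Q$. This is the codimension of their Zariski closure over $\Q$, so $\delta_N\le p$. Since $\delta_N$ is non-decreasing, it is eventually constant, and the system is almost free. This contradicts Proposition~\ref{prop:free}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:full} and \ref{thm:hidden}}

By Assumption~\ref{as:generic}, the zeros of $f$ are isolated and hence countable. We add them to the exceptional set $E$ of Lemma~\ref{lem:formal}.

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Let $G$ have order at most $d$ and vanish on $A$. Its Lie derivatives along $f$ vanish on each observed trajectory, and hence on $A$. Apply Lemma~\ref{lem:formal} with $q=0$ and $\Phi=G$. For $x\in A\setminus E$, the Taylor series of $W-x$ is a formal solution for the Taylor series of $f(x+\cdot)$, and the Taylor series of $G(x+\cdot)$ vanishes on it. By property (a) in Proposition~\ref{prop:finite}, $G$ is flat at $x$. This proves (i).

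For (ii), apply (i) to each $g_j-f_j$. Since $\dim A>d$, there is a point at which all of them are flat. For $I\in\cS_j$, the function $\partial_If_j$ is not flat there, so $\partial_Ig_j\not\equiv0$. Finally, an analytic function on $\R^p$ that is flat at one point is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Suppose that $q\le p$, and apply Lemma~\ref{lem:formal} with $\Phi(x,z)=b^\T x-h(z)$. The closed set $\mathcal C$ contains every point $(X(t),Z(t))$. Since the solutions $Z$ lie in a bounded set, for each $x\in A$ there is a $z$ with $(x,z)\in\mathcal C$.

The set $A\setminus E$ is non-empty. For $x$ in this set, the Taylor series of $W-(x,z)$ satisfies the hypotheses of (b), with the fields and the readout re-centred at $(x,z)$. Hence $q=p$, and we obtain $\pi$ and $c_1,\ldots,c_p$. Define
\[
T(x')_{\pi(k)}=z_{\pi(k)}+c_k(x'_k-x_k).
\]
The function $h\circ T-b^\T(\cdot)$ and the components of $T^*g-f$ are additive, and their Taylor series at $x$ vanish on the formal solution. By (a), they are flat at $x$. The remaining assertions follow as in Theorem~\ref{thm:full}.
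\end{proof}

Both proofs apply unchanged when $g$ and $h$ are defined only on an open cube that contains the closure of the relevant trajectories.

\subsection{Proofs of Propositions~\ref{prop:generic} and \ref{prop:sharp}}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
The space $\cP_N$ is invariant under translation of the argument. Hence
\[
(x,P)\mapsto\big(x,\ j_x^N(f^0+P)\big)
\]
is a diffeomorphism of $\R^p\times\cP_N$. The preimage of $\R^p\times\cB$ has dimension at most $\dim\cP_N-1$, so its projection to $\cP_N$ has measure zero. For fixed non-constant terms of $P$, Sard's theorem shows that zero is a regular value of $f^0+P$ for almost every constant term. Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Choose $k\in I$. Since $k$ has a regulator, there is an $x$ with $f_k(x)\ne0$. Let $X(a,t)$ be the solution starting at $x+\sum_{l\in I\setminus\{k\}}a_le_l$. The map $(a,t)\mapsto X_I(a,t)$ has an invertible derivative at the origin. On a small closed cube of values of $(a,t)$, we can therefore write $X=\Gamma(X_I)$ for a smooth map $\Gamma:\R^d\to\R^p$. These trajectories fill a compact set of dimension $d$, and they solve the system $g(x)=f(\Gamma(x_I))$. In $g$, the nodes outside $I$ have no outgoing edges, whereas in $\cS$ every node has one.
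\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}

\begin{proof}
By the maximal inequality for Gaussian random walks and a union bound, the event
\[
\max_{r\le R}\ \max_{m\le n}\ \Big\|\frac1n\sum_{i=1}^m\epsilon_i^{(r)}\Big\|_\infty\le\lambda
\]
has at least the stated probability. On this event the true system is accepted. A minimizing candidate therefore has $q\le p$, and if $q=p$ its network is no larger in size than $\cS$. It also satisfies
\begin{equation}\label{eq:close}
\max_{r\le R}\ \max_{m\le n}\ \Big\|\frac1n\sum_{i=1}^m\big\{h^*(X^{(r)}(i/n))-h(Z^{(r)}(i/n))\big\}\Big\|_\infty\le2\lambda .
\end{equation}

We claim that every candidate with these properties has the correct network, once $R$ and $n$ are large and $\lambda$ is small. If not, there is a sequence of such candidates with incorrect networks, along which $R\to\infty$, $n\to\infty$ and $\lambda\to0$. We may assume that they share the same $q$ and the same network $\tilde\cS$.

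By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence of the fields and readouts converges locally uniformly with all derivatives, and the $r$th solutions converge uniformly for every $r$. The limit field $g$ has $\cS(g)\subset\tilde\cS$, and the limit curves solve $Z'=g(Z)$ in $[-M,M]^q$. Passing to the limit in \eqref{eq:close} gives
\[
\int_0^t\big\{h^*(X^{(r)}(\tau))-h(Z^{(r)}(\tau))\big\}\,d\tau=0\qquad\text{for all $r$ and all }t\in[0,1].
\]
So the limit reproduces every signal exactly. By Theorem~\ref{thm:full} or Theorem~\ref{thm:hidden}, we have $q=p$ and $\cS\subset\cS(g)\subset\tilde\cS$, after relabelling in the scalar case. Since $\tilde\cS$ is no larger in size than $\cS$, the two are equal. This is a contradiction.
\end{proof}

\section{PROOFS OF TECHNICAL LEMMAS}\label{sec:lemmaproofs}

\subsection{Proof of Lemma~\ref{lem:negl}}

\begin{proof}
We first prove a statement about an arbitrary left $\cD$-module. Suppose that $L$ is elliptic of degree $l\geq1$, and that finitely many elements $F^i$ satisfy
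\begin{equation}\label{eq:lower}
LF^i\in\sum_j\cD_{l-1}F^j\qquad\text{for all }i .
\end{equation}
We claim that every $H\in\sum_j\cD F^j$ is annihilated by an elliptic operator.

Put $\mathcal M_k=\sum_j\cD_kF^j$. The commutator of $L$ with an element of $\cD_k$ lies in $\cD_{k+l-1}$, so $L\mathcal M_k\subset\mathcal M_{k+l-1}$. Put $\mathcal H_k=\cD H\cap\mathcal M_k$. The graded ring of $\cD$ is a polynomial ring over $\cR$, and is Noetherian. Hence $\bigoplus_k\mathcal H_k/\mathcal H_{k-1}$ is finitely generated, being a submodule of $\bigoplus_k\mathcal M_k/\mathcal M_{k-1}$. Represent homogeneous generators by elements $B_iH\in\mathcal H_{k_i}$, with all $B_i$ in some $\cD_c$. Induction on $k$ gives
\[
\mathcal H_k=\sum_i\cD_{k-k_i}B_iH\subset\cD_{k+c}H .
\]
If $H\in\mathcal M_{k_0}$ and $\rho>k_0+c$, then
\[
L^\rho H\in\mathcal H_{k_0+\rho(l-1)}\subset\cD_{\rho l-1}H .
\]
Thus $H$ is annihilated by an operator with the same principal symbol as $L^\rho$. This proves the claim.

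Now let $L_1F^1=L_2F^2=0$, with $L_1$ and $L_2$ elliptic. Multiplying by $\partial_t$ if necessary, we may take their degrees to be positive. Then $L=L_1L_2$ satisfies \eqref{eq:lower}, because $LF^2=0$ and $LF^1=[L_1,L_2]F^1$. So in any module, the elements annihilated by elliptic operators form a submodule. This proves the first assertion. Applied to vectors of sequences, it also shows that finitely many negligible sequences have a common elliptic annihilator.

Finally, let $L$ be an elliptic operator that annihilates every component of $(\partial_t-J)F$. Then $L\partial_tF=L(JF)$, so the elliptic operator $L\partial_t$ satisfies \eqref{eq:lower} for the components of $F$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:wave}}

\begin{proof}
We first show that a wave with leading coefficient $c_{\nu_0}\ne0$ is not the zero sequence. If it were, dividing by $w_{\nu_0}$ would give
\[
c_{\nu_0}+\sum_{k\ge1}\frac{c_{\nu_0+k}\,u^k}{(s+\nu_0+1)\cdots(s+\nu_0+k)}=0
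\]
for all large $s$. Since $u\in\fm$, each Taylor coefficient of the left-hand side is a finite sum, and hence a rational function of $s$. It vanishes at infinitely many integers, so it vanishes identically. Its value at $s=\infty$ is the corresponding coefficient of $c_{\nu_0}$. Thus $c_{\nu_0}=0$, a contradiction.

An elliptic operator $L$ of degree $l$ sends this wave to a wave with leading term $\sigma_L(du)\,c_{\nu_0}w_{\nu_0-l}$, where the principal symbol $\sigma_L(du)$ is a unit. So $L$ does not annihilate it, which proves (i).

For (ii), the recursion and the identity $\partial_tw_{\nu+1}=(\partial_tu)w_\nu$ give
\[
(\partial_t-J)\sum_{\nu>\nu_0}c_\nu w_\nu=\sum_{\nu\ge\nu_0}\eta_\nu w_\nu .
\]
Now apply Lemma~\ref{lem:negl} to $F-\sum_{\nu>\nu_0}c_\nu w_\nu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:formal}}

\begin{proof}
Write $\Phi_s=V^s\Phi$. We construct a countable family of submanifolds, beginning with the ambient open set. Given a member $\Sigma$, fix a countable atlas for it. For each chart, each $s$ and each multi-index $\alpha$, add the hypersurface
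\[
\{\partial^\alpha(\Phi_s|_\Sigma)=0,\ \ \nabla\partial^\alpha(\Phi_s|_\Sigma)\ne0\}
\]
of that chart. Repeat this for the new members. The dimension drops at each round, so the process ends after finitely many rounds.

Given $\omega\in\mathcal C$, choose a member $\Sigma$ of least dimension that contains $\omega$. Then every $\Phi_s|_\Sigma$ is flat at $\omega$. Otherwise, since $\Phi_s(\omega)=0$, some derivative of $\Phi_s|_\Sigma$ would vanish at $\omega$ with non-zero gradient, and $\omega$ would lie in a member of smaller dimension.

Let $E$ be the union, over all members $\Sigma$, of the images of the points at which the projection $\Sigma\to\R^p$ has rank at most $d$. We use Theorem 3.4.3 of Federer (1969): for a $C^k$ map on an open subset of $\R^m$ with $m>d$, the image of the set where the rank is at most $d$ has zero Hausdorff measure in dimension $d+(m-d)/k$. Letting $k\to\infty$ shows that each of our images has dimension at most $d$. The same is clear when $\dim\Sigma\le d$. As the family is countable, $\dim E\le d$.

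Now let $\omega=(x,z)\in\mathcal C$, with $x\notin E$ and $f(x)\ne0$, and choose $\Sigma$ as above. The projection has rank at least $d+1$ at $\omega$. We can therefore choose a smooth map $a\mapsto\omega(a)\in\Sigma$, defined near the origin of $\R^d$ and with $\omega(0)=\omega$, such that $f(x)$ and the $d$ projected partial derivatives at the origin are linearly independent. Let $W(a,t)$ be the local flow of $V$ from $\omega(a)$. It has the required rank. For every $s$,
\[
\partial_t^s(\Phi\circ W)(a,0)=\Phi_s(\omega(a)),
\]
and the right-hand side is flat at $a=0$. Hence $\Phi\circ W$ is flat at the origin.
\end{proof}

\end{document}
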